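\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hG}{\widehat{G}}

\begin{document}

\title[]{One Sequence of Projections \\ for all right-hand sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A\in\mathbb{R}^{m\times n}$ and $0<\varepsilon<\|A\|$. Steinerberger showed that for each $b=Ax$ some composition of at most $2\log(\|A\|/\varepsilon)\|A\|_F^2/\varepsilon^2$ projections onto the row hyperplanes takes the origin to a point $y$ with $\|Ay-b\|\le\varepsilon\|x\|$. We prove that a single sequence of
$$k\le C\left(\log\log\frac{16\|A\|}{\varepsilon}\right)^2\frac{\|A\|_F^2}{\varepsilon^2}$$
rows does this for \emph{every} $b=Ax$. For $n\times n$ matrices and accuracy $\varepsilon\|A\|\|x\|$, a single sequence of $190n/\varepsilon^2$ rows suffices. The second bound is optimal up to a constant and the first is optimal up to the iterated logarithms.
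\end{abstract}

\maketitle

\section{Introduction and Main Result}

\subsection{Setup.}
Let $A\in\mathbb{R}^{m\times n}$ have nonzero rows $a_1,\dots,a_m$, operator norm $\|A\|$ and Frobenius norm $\|A\|_F$. We make no assumption on its rank. Given a consistent system $Ax=b$, the orthogonal projection onto the solutions of the $i$-th equation is
$$\pi_i w=w+\frac{b_i-\langle a_i,w\rangle}{\|a_i\|^2}\,a_i.$$
Write $u_i=a_i/\|a_i\|$ and $P_i=I-u_iu_i^\top$. The point $x_k=\pi_{i_k}\cdots\pi_{i_1}x_0$ satisfies
$$x_k-x=P_{i_k}\cdots P_{i_1}(x_0-x).$$
In particular $\|x_k-x\|\le\|x_0-x\|$, whichever rows are used.

\subsection{Approximate Solutions}
Steinerberger \cite{stein} proved that, once $A$, $b$ and $x_0$ are known, one can choose
\begin{equation}\label{eq:old}
k\le 2\log\left(\frac{\|A\|}{\varepsilon}\right)\frac{\|A\|_F^2}{\varepsilon^2}
\end{equation}
rows so that $\|Ax_k-b\|\le\varepsilon\|x_0-x\|$, however ill-conditioned $A$ is. We show that the rows can be chosen before $b$ and $x_0$ are known.

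\begin{theorem}[Main Result]\label{thm:main}
There is a universal constant $C$ with the following property. For every $A\in\mathbb{R}^{m\times n}$ and $0<\varepsilon<\|A\|$ there are indices $i_1,\dots,i_k$, depending only on $A$ and $\varepsilon$, with
$$k\le C\left(\log\log\frac{16\|A\|}{\varepsilon}\right)^2\frac{\|A\|_F^2}{\varepsilon^2}\qquad\mbox{and}\qquad\|AP_{i_k}\cdots P_{i_1}\|\le\varepsilon.$$
Thus, for all $b=Ax$ and all $x_0$, the point $x_k=\pi_{i_k}\cdots\pi_{i_1}x_0$ satisfies
$$\|x_k-x\|\le\|x_0-x\|\qquad\mbox{and}\qquad\|Ax_k-b\|\le\varepsilon\|x_0-x\|.$$
\end{theorem}

\textbf{Remarks.}
\begin{enumerate}
\item Compared with \eqref{eq:old}, the order of the quantifiers is reversed and the logarithm becomes the square of an iterated logarithm. Neither the dimensions nor the small singular values enter. The constant $C$ is large, and we claim only the existence of the sequence.
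\item For a \emph{fixed} pair $b,x_0$ no logarithm is needed. This is known even for the last iterate of the Randomized Kaczmarz method (\S 2.1). Random rows do not give Theorem \ref{thm:main} (\S 2.4).
\item At least $\|A\|_F^2/(16\varepsilon^2)$ projections can be necessary (\S 1.3). We do not know whether the factor $(\log\log)^2$ can be removed. It can be removed if $\|A\|_F^2$ is replaced by $m\|A\|^2$ (Theorem \ref{thm:period}), which is the form in which the result is announced in the abstract of \cite{stein}.
\end{enumerate}

\subsection{An Example.}
Let $n$ be even, $0<\varepsilon\le1/4$ and $\sin\phi=2\varepsilon$. Let $A$ be block diagonal with $n/2$ blocks, each with rows $(1,0)$ and $(\cos\phi,\sin\phi)$. Then $\|A\|_F^2=n$ and $1\le\|A\|^2\le2$. Let $x_0-x$ equal $(0,1)$ in each block. Within a block the error always lies on one of two lines at angle $\phi$, and a projection multiplies its length by $1$ or $\cos\phi$. By convexity, any $k$ projections leave
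$$\|Ax_k-b\|^2\ge4\varepsilon^2(1-4\varepsilon^2)^{2k/n}\|x_0-x\|^2.$$
Hence $\|Ax_k-b\|\le\varepsilon\|A\|\|x_0-x\|$ forces $(1-4\varepsilon^2)^{2k/n}\le1/2$, and so
$$k\ge\frac{n}{16\varepsilon^2}\ge\frac{\|A\|_F^2}{16(\varepsilon\|A\|)^2}.$$

\section{The Geometry of a Fixed Sequence}

\subsection{The Kaczmarz method}
Solving $Ax=b$ by successive projections goes back to Kaczmarz \cite{kac}. Strohmer \& Vershynin \cite{sv} draw the rows independently with probabilities $\|a_i\|^2/\|A\|_F^2$ and obtain exponential convergence at a rate governed by the smallest singular value. Rates free of that quantity were obtained in \cite{evron, attia, dd1}, and the optimal one in 2026.

\begin{thm}[Derezi\'nski \& Dong, \cite{dd2}]
For each fixed $b=Ax$ and $x_0$, the Randomized Kaczmarz method satisfies
$$\mathbb{E}\,\|Ax_k-b\|^2\le\frac{3\|A\|_F^2}{k+1}\|x_0-x\|^2.$$
\end{thm}

For the cyclic order of the rows we refer to \cite{yd}. Closest in spirit to this paper is the work of Oswald \& Zhou \cite{oz}, who use the solution of the Kadison--Singer problem to find a good fixed ordering. Their rate depends on the condition number.

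\subsection{A Decay Estimate.}
The basic building block of our construction already gives a sharp statement.

\begin{theorem}\label{thm:period}
For every $A\in\mathbb{R}^{m\times n}$ there is a list of at most $38m$ indices such that, for all $r\ge1$, $b=Ax$ and $x_0$, running through the list $r$ times gives
$$\|Ax_k-b\|\le\frac{2}{\sqrt r}\,\|A\|\,\|x_0-x\|.$$
\end{theorem}

For $m=n$ and $0<\varepsilon<1$, the accuracy $\varepsilon\|A\|\|x_0-x\|$ is therefore reached with $k\le190n/\varepsilon^2$ projections. By \S 1.3 only the constant can be improved.

\subsection{Outline.}
This subsection is informal. For any $N$ rows, a greedy rule produces $O(N)$ projections which detect the residual on these rows, truncated at height $1$ (\S 3.2). Such products can be nested so that those built from few rows are repeated often (\S 3.3). Smaller and smaller samples of the rows then remove the truncation (\S 3.4). This alone would lose a factor $\log^2(\|A\|/\varepsilon)$, because every sample is repeated throughout the sequence.

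To do better, we draw all samples from a subset of rows that is quantitatively linearly independent (\S 3.5). The equations in the very small samples can then be satisfied exactly by a cheap correction. As a result they are needed only in a short final segment of the sequence (\S 3.6).

Several tools are borrowed. The greedy rules are variants of the barrier method of Batson, Spielman \& Srivastava \cite{bss}, and Lemma \ref{lem:sample} is a one-sided version of online row sampling \cite{cmp}. The nesting is modeled on multigrid cycles \cite{hack}. The first step of \S 3.6 is ridge leverage score sampling \cite{am}, carried out with \cite{kls}. Lemma \ref{lem:select} uses the method of Marcus, Spielman \& Srivastava \cite{mss} and the complementary vectors familiar from Feichtinger's conjecture \cite{bcms}; see \cite{bow} for related block diagonal results.

\subsection{Comparison}
If $W$ is the random product of $k$ matrices $P_i$, then \cite{dd2} bounds $\|\mathbb{E}\,W^\top A^\top AW\|$, while Theorem \ref{thm:main} bounds $\|W^\top A^\top AW\|$ for one product. These are different problems. For $A=I_n$ and $\varepsilon=1/2$ every row has to be used, so random sampling needs about $n\log n$ steps, against $Cn$ in Theorem \ref{thm:main}. A bound in operator norm also remains valid when $b$ is chosen with knowledge of the sequence, for instance when $b$ depends on the output of an earlier run.

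\section{Proofs}

\subsection{Notation}
From now on $x,y,z$ are arbitrary vectors. We write $F[x]=\langle Fx,x\rangle$, use $\preceq$ for the Loewner order, and use $\lesssim$ for $\le$ or $\preceq$ up to a universal constant. The \emph{truncation} of $F\succeq0$ at $\lambda>0$ is $F\wedge\lambda=\lambda F(\lambda I+F)^{-1}$, that is,
$$(F\wedge\lambda)[x]=\min_z\left(F[x-z]+\lambda\|z\|^2\right).$$
It is monotone in $F$ and is at most $F$ and at most $\lambda I$. Conversely, the inequality $B[x]\le2B[x-z]+2B[z]$ shows that
\begin{equation}\label{eq:trunc}
0\preceq B\preceq CF\quad\mbox{and}\quad B\preceq C\lambda I\qquad\Longrightarrow\qquad B\preceq2C\,(F\wedge\lambda).
\end{equation}
For a multiset $X$ of indices put $G_X=\sum_{i\in X}u_iu_i^\top$ and $\hG_X=G_X\wedge1$.

A \emph{word} is a finite sequence of indices. We identify it with $T=P_{i_t}\cdots P_{i_1}$ and write $|T|=t$; the reversed word is $T^\top$. Let $G_T$ be the matrix $G_X$ of its multiset of indices, and let $E_T=I-T^\top T$, so that $0\preceq E_T\preceq I$.

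With $r_s=\langle u_{i_s},P_{i_{s-1}}\cdots P_{i_1}x\rangle$ we have $x-Tx=\sum r_su_{i_s}$ and $E_T[x]=\sum r_s^2$. Hence $\langle y,x-Tx\rangle^2\le G_T[y]E_T[x]$ for all $y$. Since
$$E_T[x]=2\langle x,x-Tx\rangle-\|x-Tx\|^2=2\langle Tx,x-Tx\rangle+\|x-Tx\|^2,$$
we obtain
\begin{gather}
E_T\preceq4G_T,\qquad\|x-Tx\|^2\le2\sqrt{G_T[x]E_T[x]},\label{eq:d1}\\
\|x-Tx\|^2\le2E_T[x]+G_T[Tx].\label{eq:d2}
\end{gather}

\subsection{Proof of Theorem \ref{thm:period}}

\begin{lemma}\label{lem:greedy}
Let $X$ be a multiset of $N$ indices. The words below use only indices from $X$.
\begin{enumerate}
\item[(a)] There is a word $T$ with $|T|\le19N$ and $\hG_X\preceq10E_T$.
\item[(b)] Suppose $X$ is a set, $0<\theta\le1$ and $K=\lceil100/\theta\rceil$. There are a word $T$ using each index at most $K$ times and a set $Y\subset X$ with $|Y|\ge N/2$ such that
$$\hG_Y\preceq2\theta G_X+(2K/\theta)E_T.$$
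\end{enumerate}
\end{lemma}

\begin{proof}
We work in the span of $\{u_i:i\in X\}$, of dimension $d\le N$. In both parts we keep a positive definite matrix $M$ depending on a word $T$, initially empty, and on a parameter $\ell$. Let $M_0$ be its initial value and $t=|T|$.

The rule is as follows. If a permitted index $i$ has $M^{-1}[T^\top u_i]\ge1$, replace $T$ by $P_iT$. This adds $(T^\top u_i)(T^\top u_i)^\top$ to $E_T$. Otherwise raise $\ell$ until such an index appears or $\ell$ reaches its final value. The bounds below hold throughout the process. They keep $M$ bounded, $\det M$ away from $0$, and $t$ bounded. Hence $M$ stays positive definite and the process terminates.

(a) Take $M=E_T-\ell\hG_X$, let $\ell$ run from $-1/10$ to $1/10$, and permit all of $X$. Each new index at least doubles $\det M$. While $\ell$ is raised, $\log\det M$ falls at the rate $\tau=\tr(M^{-1}\hG_X)$. By \eqref{eq:d2},
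$$\hG_X[x]\le G_X[Tx]+\|x-Tx\|^2\le(G_X+G_T)[Tx]+2M[x]+2\ell\hG_X[x].$$
Taking the trace against $M^{-1}$ gives $\tau\le(N+t)+2N+\tau/5$. Therefore
$$\log\frac{\det M}{\det M_0}\ge t\log2-\frac{3N+t}{4}.$$
On the other hand, $M\preceq M_0+4G_T$ and $M_0^{-1}[u_i]=10(1+G_X^{-1}[u_i])\le20$ for $i\in X$. By the AM--GM inequality, the left side is at most $d\log(1+80t/d)\le N\log(1+80t/N)$. These two bounds force $t\le19N$. At $\ell=1/10$, the claim follows from $M\succ0$.

(b) Let $Y$ be the set of indices of $X$ used fewer than $K$ times so far, and permit only these. Take $M=\theta G_X+(K/\theta)E_T-\ell\hG_Y$, with $\ell$ running from $0$ to $1/2$. Since $Y$ can only shrink, each new index again at least doubles $\det M$. From \eqref{eq:d1} and $G_T\preceq KG_X$,
$$\hG_Y[x]\le G_Y[Tx]+\theta G_X[x]+(K/\theta)E_T[x]=G_Y[Tx]+M[x]+\ell\hG_Y[x].$$
So $\tr(M^{-1}\hG_Y)\le4N$ while $\ell$ is raised. Also $M\preceq(5K^2/\theta^2)M_0\preceq K^4M_0$. Thus
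$$t\log2-2N\le\log\frac{\det M}{\det M_0}\le4N\log K.$$
As $K\ge100$, this gives $t\le KN/2$ and hence $|Y|\ge N/2$. At $\ell=1/2$, the claim follows from $M\succ0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:period}]
Apply Lemma \ref{lem:greedy}(a) to $X=\{1,\dots,m\}$ and let $V=T^\top T$. Then $|V|\le38m$ and $0\preceq V\preceq I$. The matrix $A^\top A$ is at most $\|A\|^2G_X$ and at most $\|A\|^2I$, so \eqref{eq:trunc} gives $A^\top A\preceq20\|A\|^2(I-V)$. Hence
$$\|AV^r\|^2\le20\|A\|^2\max_{0\le v\le1}(1-v)v^{2r}\le\frac{20\|A\|^2}{2er}\le\frac{4\|A\|^2}{r}.$$
\end{proof}

Call $H$ \emph{$\lambda$-integral} if $H=\lambda G_X$ for a multiset $X$. For such $H$, Lemma \ref{lem:greedy}(a) gives a word $T$ on the same indices with
\begin{equation}\label{eq:word}
H\wedge\lambda\preceq10\lambda E_T\qquad\mbox{and}\qquad\lambda|T|\le19\tr H.
\end{equation}

\subsection{Ladders}
A \emph{ladder} consists of one word $T_\lambda$ for each $\lambda$ in a finite subset of $\{1,4,16,\dots\}$, its set of \emph{levels}. We attach to it the matrices
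$$\cE=\sum_\lambda\lambda E_{T_\lambda},\qquad\cG=\sum_\lambda\lambda G_{T_\lambda}$$
and the \emph{cost} $\tr\cG=\sum\lambda|T_\lambda|$. We have $\cE\preceq4\cG$. If all levels are at most $\lambda$, then $\cE\preceq2\lambda I$.

\begin{lemma}[Merging]\label{lem:merge}
Given ladders numbered $t=1,\dots,N$, there is a ladder on the union of their levels with $\cE_t\preceq t\,\cE$ for every $t$, and with $\cG=2\sum_t\cG_t$ level by level.
\end{lemma}

\begin{proof}
Let $T_1,\dots,T_N$ be the words, possibly empty, at a given level. Put $V_t=T_t^\top T_t$ and $T=V_N\cdots V_1$. Let $y_0=x$, $y_t=V_ty_{t-1}$ and $e_t=(I-V_t^2)[y_{t-1}]$, so that $\sum e_t=E_T[x]$. Since $0\preceq V_t\preceq I$, both $E_{T_t}[y_{t-1}]$ and $\|y_t-y_{t-1}\|^2$ are at most $e_t$. Hence
$$\sqrt{E_{T_t}[x]}\le\sqrt{e_t}+\|x-y_{t-1}\|\le\sum_{s\le t}\sqrt{e_s}\le\sqrt{tE_T[x]}.$$
\end{proof}

\begin{lemma}[Nesting]\label{lem:cycle}
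Let $\lambda$ be a power of $4$. For a ladder with all levels at least $\lambda$, there is a word $W$ with $|W|\le2\tr\cG/\lambda$ and
$$\cE[Wx]+\lambda\|x-Wx\|^2\lesssim(\cE\wedge\lambda)[x]\qquad\mbox{for all }x.$$
\end{lemma}

\begin{proof}
After dividing the levels by $\lambda$, we may take $\lambda=1$. For $0\le s\le J$ let $T_s$ be the word at level $4^s$, possibly empty, and let $E_s=E_{T_s}$. Define
$$W_{J+1}=I,\qquad W_s=W_{s+1}^2\,T_s^\top T_s\,W_{s+1}^2,\qquad F_s=I-W_s.$$
Then $0\preceq W_s\preceq I$ and $4^s|W_s|\le2\tr\cG$. With $U=W_{s+1}$,
$$F_s[y]=(I-U^4)[y]+E_s[U^2y].$$
For $0\le w\le1$ we have the elementary inequalities
$$4(1-w)w^4+(1-w^2)^2\le1-w^4\le4(1-w)-\tfrac32(1-w^2)^2.$$
The upper bound and $E_s[U^2y]\le3E_s[y]+\frac32\|y-U^2y\|^2$ give $F_s\preceq4F_{s+1}+3E_s$. So $F_0\preceq3\cE$, and then $F_0\preceq6(\cE\wedge1)$ by \eqref{eq:trunc}.

Now let $y_0=x$, $y_{s+1}=W_{s+1}^2y_s$ and $\delta_s=\|y_{s+1}-y_s\|$. Then $y_{J+1}=Wx$ for a word $W$ of length $2\sum_{s\ge1}|W_s|\le2\tr\cG$. The lower bound gives
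$$F_s[y_s]\ge4F_{s+1}[y_{s+1}]+\delta_s^2+E_s[y_{s+1}].$$
Summing with weights $4^s$ yields
$$\sum_s4^s\left(\delta_s^2+E_s[y_{s+1}]\right)\le F_0[x].$$
By Cauchy--Schwarz, $\|y_s-Wx\|^2\le2\sum_{r\ge s}2^{r-s}\delta_r^2$. Therefore
$$\sum_s4^s\|y_s-Wx\|^2\le4\sum_r4^r\delta_r^2\le4F_0[x].$$
It remains to use $E_s[Wx]\le2E_s[y_{s+1}]+2\|y_{s+1}-Wx\|^2$.
\end{proof}

\subsection{Sampling}

\begin{lemma}\label{lem:sample}
Let $0<\delta\le1$. If indices are presented one at a time, each can be accepted or rejected on arrival so that, at all times, the multisets $X$ of presented and $X'$ of accepted indices satisfy
$$\delta G_X\preceq G_{X'}+I\qquad\mbox{and}\qquad|X'|\le32\delta|X|.$$
\end{lemma}

\begin{proof}
If $\delta\ge1/32$, accept everything. Otherwise we keep $M=I+G_{X'}-\delta G_X$ positive definite and track $\Phi=\tr(M^{-1}-I)$. When $i$ arrives, put $a=\|M^{-1}u_i\|$, so that $M^{-1}[u_i]\le a$.

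If $a\ge4$, accept. By the Sherman--Morrison formula, $\Phi$ falls by at least $a^2/(2+a)\ge2$. If $a<4$, reject. Then $M$ stays positive definite and $\Phi$ rises by at most $16\delta/(1-4\delta)\le32\delta$. Thus
$$-|X'|\le\tr\left((I+G_{X'})^{-1}-I\right)\le\Phi\le32\delta|X|-2|X'|.$$
\end{proof}

\begin{lemma}\label{lem:layers}
Let $1\le\alpha<\beta$ be powers of $4$ and let $H$ be $\alpha$-integral. There are a ladder with levels in $[\alpha,\beta]$ and a multiset $X'$, both using only indices of $H$, such that
$$H\lesssim\cE+\beta G_{X'},\qquad\tr\cG\lesssim\log^2(\beta/\alpha)\tr H,\qquad\beta|X'|\le32\tr H.$$
\end{lemma}

\begin{proof}
Write $H=\alpha G_X$ and $\beta=4^c\alpha$. Let $X_0=X$. For $1\le j\le c$, Lemma \ref{lem:sample} gives $X_j\subset X$ with $|X_j|\le32\cdot4^{-j}|X|$ and $G_X\preceq4^j(I+G_{X_j})$. Let $Y_j$ be the multiset sum of $X_j$ and $X_{j+1}$.

Fix $x$ with $G_X[x]=1$ and let $f=G_Xx$, so that $\langle f,y\rangle^2\le G_X[y]$ for all $y$. For $j\ge1$ let $h_j=(I+G_{X_j})^{-1}f$. From $(I+G_{X_j})[h_j]=\langle f,h_j\rangle\le\sqrt{G_X[h_j]}$ we get $(I+G_{X_j})[h_j]\le4^j$. Hence the vectors $g_0=f$ and $g_j=f-h_j=G_{X_j}h_j$ satisfy
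$$\|f-g_j\|\le2^j\qquad\mbox{and}\qquad\langle g_j,y\rangle^2\le4^jG_{X_j}[y]\quad\mbox{for all }y.$$
For every $z$, it follows that $|\langle g_j-g_{j+1},x\rangle|\le3\cdot2^j(\sqrt{G_{Y_j}[x-z]}+\|z\|)$. Therefore
$$1=\langle g_0,x\rangle\le\sum_{j<c}\sqrt{18\cdot4^j\hG_{Y_j}[x]}+\sqrt{4^cG_{X_c}[x]}.$$
The weights $w_j=\min(c,2^{c-j})$, $0\le j<c$, satisfy $\sum1/w_j\le2$ and $\sum w_j\le c^2$. By Cauchy--Schwarz,
$$H\lesssim\sum_{j<c}\alpha w_j4^j\hG_{Y_j}+\beta G_{X_c}.$$
The numbers $\alpha w_j4^j$ lie in $[\alpha,\beta]$ and at least double with $j$. Round them up to powers of $4$; at most two land on the same level. At each level, apply Lemma \ref{lem:greedy}(a) to the sum of the corresponding $Y_j$. The resulting ladder has cost $\lesssim\sum_j\alpha w_j4^j|Y_j|\lesssim c^2\tr H$. Take $X'=X_c$.
\end{proof}

\subsection{Selecting independent rows}
We use two published results. The first is \cite[Theorem 1.4]{kls}.

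\begin{thm}[Kyng, Luh \& Song]
Let $\xi_i$ be independent, finitely supported real random variables and let $y_i$ be vectors. Then some outcome satisfies
$$\Big\|\sum_i(\xi_i-\mathbb{E}\xi_i)y_iy_i^\top\Big\|\le4\,\Big\|\sum_i\operatorname{Var}(\xi_i)\|y_i\|^2y_iy_i^\top\Big\|^{1/2}.$$
\end{thm}

The second collects statements from \cite{mss}: (i) is Theorems 3.4, 4.1 and 4.5 there, and (ii) is Propositions 3.6 and 3.9, Corollary 3.8, and Lemmas 5.9 and 5.10.

\begin{thm}[Marcus, Spielman \& Srivastava]
Let $\zeta_1,\dots,\zeta_N$ be independent, finitely supported random vectors. Put $B_i=\mathbb{E}\,\zeta_i\zeta_i^\top$ and $p_s(z)=\det(sI+\sum z_iB_i)$.
\begin{enumerate}
\item[(i)] For some outcome, $\|\sum\zeta_i\zeta_i^\top\|$ is at most the largest root of the real-rooted polynomial $\chi(s)=\prod_i(1-\partial_i)\,p_s(z)|_{z=0}$.
\item[(ii)] For $s>0$ the polynomial $p_s$ is real stable. Let $t>1$. If $p$ is real stable, positive on $z+[0,\infty)^N$, and $\partial_ip(z)/p(z)\le1-1/t$ for all $i$, then $(1-\partial_j)p$ has the same three properties at the point $z+te_j$.
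\end{enumerate}
\end{thm}

\begin{lemma}\label{lem:select}
Let $S$ be a set of indices, partitioned into classes. Let $(v_i)_{i\in S}$ be vectors with $\sum v_iv_i^\top\preceq I$ and $\|v_i\|^2\ge\gamma>0$. There are a set $R\subset S$ and a constant $C_\gamma$, depending only on $\gamma$, such that for all scalars $c_i$ and every class $Y$,
$$\sum_{i\in R}c_i^2\le C_\gamma\Big\|\sum_{i\in R}c_iv_i\Big\|^2\qquad\mbox{and}\qquad G_Y\preceq C_\gamma(G_{Y\cap R}+I).$$
\end{lemma}

\begin{proof}
Note that $\gamma\le1$, and set
$$\delta=\frac\gamma8,\qquad\frac1t=1-\delta+\frac{\delta\gamma}4,\qquad\rho=1-\frac{\delta\gamma}8,\qquad\mu=\frac{32}{(\delta\gamma)^2}.$$
Let $\Gamma\preceq I$ be the Gram matrix of the $v_i$ and let $w_i$ be the columns of $(I-\Gamma)^{1/2}$. Then $\sum w_iw_i^\top\preceq I$ and $\|w_i\|^2\le1-\gamma$.

Take an orthogonal sum of copies of $\mathbb{R}^n$, one for each class. For $i$ in the class $Y$, place $y_i=(G_Y+\mu I)^{-1/2}u_i$ in the copy belonging to $Y$. Then $\sum y_iy_i^\top\preceq I$ and $\|y_i\|^2\le1/\mu$.

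Independently, let $\zeta_i=(w_i,0)$ with probability $\delta$ and $\zeta_i=(0,y_i)$ otherwise. For $s\ge\rho$, the matrix $sI-t\sum B_j$ is block diagonal. Its two blocks are bounded below by $\rho-t\delta\ge1-\gamma/2$ and by $\rho-t(1-\delta)\ge\delta\gamma/8$. So with $z=(-t,\dots,-t)$, the polynomial $p_s$ is positive on $z+[0,\infty)^{|S|}$, and
$$\frac{\partial_ip_s(z)}{p_s(z)}=\tr\Big(\big(sI-t\sum_jB_j\big)^{-1}B_i\Big)\le\frac{\delta(1-\gamma)}{1-\gamma/2}+\frac{8}{\mu\delta\gamma}\le\delta-\frac{\delta\gamma}4=1-\frac1t.$$
Applying (ii) once in each coordinate gives $\chi(s)>0$ for all $s\ge\rho$. By (i), some outcome has $\|\sum\zeta_i\zeta_i^\top\|\le\rho$. Let $R$ be the set of indices with $\zeta_i=(w_i,0)$ in this outcome. The first block gives
$$\Big\|\sum_{R}c_iv_i\Big\|^2=\sum_Rc_i^2-\Big\|\sum_Rc_iw_i\Big\|^2\ge(1-\rho)\sum_Rc_i^2.$$
The second gives $G_{Y\setminus R}\preceq\rho(G_Y+\mu I)$, and hence $(1-\rho)G_Y\preceq G_{Y\cap R}+\mu I$.
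\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Write $H_0=A^\top A/\varepsilon^2=\sum p_iu_iu_i^\top$ and $\kappa=\tr H_0\ge1$. Let $\Lambda$ be the least power of $4$ that is at least $\max(16,\|H_0\|)$. Put $L=\log_2\Lambda$, and let $Q$ be the least power of $4$ that is at least $L^{10}$. We construct a word $W$ with
\begin{equation}\label{eq:goal}
|W|\lesssim\kappa\log^2Q\qquad\mbox{and}\qquad H_0[Wx]\lesssim\|x\|^2\quad\mbox{for all }x.
\end{equation}
The theorem follows on replacing $\varepsilon$ by a small constant multiple of itself.

\medskip
\emph{Step 1: rounding the weights.}
Let $\ell_i=(I+H_0)^{-1}[u_i]\in[(1+\kappa)^{-1},1]$ and
$$y_i=\ell_i^{-1/2}\left((I+H_0)^{-1/2}u_i,\ (1+\kappa)^{-1/2}\right)\in\mathbb{R}^{n+1}.$$
Then $\|y_i\|^2\le2$. Also $\sum p_i\ell_iy_iy_i^\top\preceq2I$, because both diagonal blocks have norm at most $1$. Let $\xi_i$ be the unbiased random rounding of $p_i\ell_i$ to a neighboring multiple of $1/256$. Its variance is at most $p_i\ell_i/256$. The theorem of Kyng, Luh \& Song gives an outcome with error at most $1/2$. Reading off the two diagonal blocks, we see that $H_1=\sum(\xi_i/\ell_i)u_iu_i^\top$ satisfies
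$$\pm(H_1-H_0)\preceq\tfrac12(I+H_0)\qquad\mbox{and}\qquad\tr H_1\le2\kappa.$$
For $i\in S=\{i:\xi_i>0\}$, let $\omega_i$ be the least power of $4$ that is at least $256\xi_i/\ell_i$. Note that $\omega_i\ge1/\ell_i\ge1$. For $X\subset S$ write $H_X=\sum_{i\in X}\omega_iu_iu_i^\top$, and let $H=H_S$. Then $256H_1\preceq H\preceq1024H_1$, so
\begin{equation}\label{eq:H}
H_0\preceq I+H\preceq1536(I+H_0),\qquad\tr H\lesssim\kappa.
\end{equation}
With $\gamma=1/3072$, the vectors $v_i=\sqrt{\omega_i}\,(I+H)^{-1/2}u_i$ therefore satisfy
$$\sum_{i\in S}v_iv_i^\top\preceq I\qquad\mbox{and}\qquad\|v_i\|^2\ge2\gamma.$$

\medskip
\emph{Step 2: a ladder in which no row is overused.}
Let $0<\theta\le1$ be a constant, to be fixed in Step 3. For each power of four $1\le\alpha<\Lambda$, let $X_{\alpha,1}=\{i\in S:\omega_i=\alpha\}$. For $t=1,\dots,\log_2(\Lambda/\alpha)$, apply Lemma \ref{lem:greedy}(b) to $X_{\alpha,t}$ with parameter $\theta/t^2$. This gives a word $T_{\alpha,t}$ and a set $Y_{\alpha,t}$, and we put $X_{\alpha,t+1}=X_{\alpha,t}\setminus Y_{\alpha,t}$.

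The sets $Y_{\alpha,t}$ are disjoint, and $|X_{\alpha,t}|\le2^{1-t}|X_{\alpha,1}|$. Let $Z_0$ consist of the indices of $S$ that lie in no $Y_{\alpha,t}$. These are the indices with $\omega_i\ge\Lambda$ and at most a fraction $\alpha/\Lambda$ of each $X_{\alpha,1}$. Hence $\Lambda|Z_0|\le\tr H$.

For each $t$, form a ladder by placing $T_{\alpha,t}$ at level $\alpha t^7$, rounded up to a power of $4$. Merge these ladders by Lemma \ref{lem:merge}, in the order of $t$, and call the result \emph{ladder 1}. Its levels are $\lesssim\Lambda$, since $\alpha t^7\le\Lambda2^{-t}t^7$. We have $t^4\sum_\alpha\alpha E_{T_{\alpha,t}}\preceq t^{-2}\cE_1$ for every $t$. So Lemma \ref{lem:greedy}(b) gives
\begin{equation}\label{eq:tiers}
\sum_{\alpha,t}\alpha\hG_{Y_{\alpha,t}}\preceq4\theta H+C_\theta\,\cE_1,
\end{equation}
where $C_\theta$ denotes constants depending only on $\theta$. The bound on multiplicities gives $\cG_1\preceq C_\theta\sum_{\alpha,t}t^9\alpha G_{X_{\alpha,t}}$. As $t\le L$ and the sets $X_{\alpha,t}$ shrink geometrically,
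\begin{equation}\label{eq:G1}
\cG_1\preceq C_\theta\,QH\qquad\mbox{and}\qquad\tr\cG_1\le C_\theta\,\kappa.
\end{equation}

\medskip
\emph{Step 3: independent rows.}
Attach to each $Y_{\alpha,t}$ its own copy of the sampler of Lemma \ref{lem:sample}, with $\delta=\gamma/64$. Start with $Z=Z_0$ and $Z'=\emptyset$. Let $\Pi$ always denote the orthogonal projection onto the span of $\{v_j:j\in Z\}$. As long as some $i\in S\setminus(Z_0\cup Z')$ has $\|\Pi v_i\|^2>\gamma$, add it to $Z'$ and present it to its sampler. If it is accepted, add it to $Z$ as well. Since $\Pi$ only grows, at the end
$$\gamma|Z'|\le\sum_{i\in S}\|\Pi v_i\|^2\le|Z|\le|Z_0|+\tfrac12\gamma|Z'|.$$
Thus $|Z|\le2|Z_0|\lesssim\kappa/\Lambda$.

For $i\in S\setminus(Z_0\cup Z')$, the vectors $v_i'=(I-\Pi)v_i$ satisfy $\|v_i'\|^2\ge\gamma$ and $\sum v_i'v_i'^\top\preceq I$. Apply Lemma \ref{lem:select} to them, with classes $Y_{\alpha,t}\setminus Z'$. This gives a set $R$, disjoint from $Z$. We record two consequences.

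First, let $Y=Y_{\alpha,t}$ and $Y'=Y\cap(R\cup Z)$. The sampler handles $Y\cap Z'$ and Lemma \ref{lem:select} handles $Y\setminus Z'$, so $G_Y\lesssim G_{Y'}+I$. Since $G_{Y'}\preceq G_Y$, for all $x$ and $z$
$$G_Y[x]\lesssim G_Y[x-z]+G_{Y'}[z]+\|z\|^2\lesssim G_Y[x-z]+\|z\|^2+G_{Y'}[x].$$
Hence $G_Y\preceq C_1(\hG_Y+G_{Y'})$, with a universal $C_1\ge1$ that does not depend on $\theta$. Multiply by $\alpha$, sum over $\alpha$ and $t$, and use \eqref{eq:tiers} with $\theta=1/(8C_1)$. The term $4C_1\theta H=H/2$ is absorbed on the left, and we get
\begin{equation}\label{eq:HR}
H\lesssim\cE_1+H_R+H_Z.
\end{equation}

Second, for every $D\subset R$ and every $y$ there is a vector $z$ with
\begin{equation}\label{eq:ext}
\langle u_i,z\rangle=\begin{cases}\langle u_i,y\rangle,&i\in D,\\0,&i\in(R\setminus D)\cup Z,\end{cases}\qquad\quad(I+H)[z]\lesssim H_D[y].
\end{equation}
Indeed, the Gram matrix of $(v_i')_{i\in R}$ is $\gtrsim I$. So the span of these vectors contains a vector $h$ with $\langle v_i',h\rangle=\sqrt{\omega_i}\langle u_i,y\rangle1_{i\in D}$ for all $i\in R$, and with $\|h\|^2\lesssim H_D[y]$. Since $\Pi h=0$, the vector $z=(I+H)^{-1/2}h$ satisfies \eqref{eq:ext}.

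\medskip
\emph{Step 4: a ladder that dominates $H_0$.}
Split $R$ into the sets $R_p=\{i\in R:Q^p\le\omega_i<Q^{p+1}\}$, $p\ge0$, and recall that $\omega_i<\Lambda$ on $R$. For each nonempty $R_p$, apply Lemma \ref{lem:layers} to $H_{R_p}$ with $\alpha=Q^p$ and $\beta=\beta_p=\min(Q^{p+2},\Lambda)$. This gives a ladder and a multiset $X_p'$.

Ladders with the same value of $p$ modulo $3$ occupy disjoint levels, so together these ladders form three ladders. Merge the three into \emph{ladder 2}. It uses only indices in $R$, and
$$H_R\lesssim\cE_2+\sum_p\beta_pG_{X_p'},\qquad\tr\cG_2\lesssim\kappa\log^2Q.$$
Let $D\subset R$ be the set of indices that occur in some $X_p'$ with $\beta_p<\Lambda$. For such $p$ we have $|X_p'|\le32Q^{-p-2}\tr H_{R_p}$, while $\omega_i<Q^{p+1}$ on $R_p$. Therefore
\begin{equation}\label{eq:D}
Q\tr H_D\lesssim\kappa.
\end{equation}
The matrix $\sum_{\beta_p<\Lambda}\beta_pG_{X_p'}$ is $Q^2$-integral and has trace $\lesssim\kappa$. If it is nonzero, then $Q^2<\Lambda$, and we apply Lemma \ref{lem:layers} to it with $\alpha=Q^2$ and $\beta=\Lambda$. This gives \emph{ladder 3} and a multiset $X''$; otherwise both are empty. Ladder 3 uses only indices in $D$, its levels lie in $[Q^2,\Lambda]$, and its cost is $\lesssim L^2\kappa\le Q\kappa$.

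We collect the remaining terms in
$$H^*=\sum_{i\in Z}\max(\omega_i,\Lambda)u_iu_i^\top+\sum_{\beta_p=\Lambda}\Lambda G_{X_p'}+\Lambda G_{X''}.$$
This matrix is $\Lambda$-integral and has trace $\lesssim\kappa$. By \eqref{eq:H} and \eqref{eq:HR}, we have $H_0\lesssim B+H^*$, where $B=I+\cE_1+\cE_2+\cE_3\lesssim\Lambda I$. As $H_0\preceq\Lambda I$, for all $x$ and $z$
$$H_0[x]\le2H_0[x-z]+2\Lambda\|z\|^2\lesssim B[x]+H^*[x-z]+\Lambda\|z\|^2.$$
So $H_0\lesssim B+H^*\wedge\Lambda$. Let \emph{ladder 4} consist of the word that \eqref{eq:word} gives for $H^*$, placed at level $\Lambda$. It uses only indices in $R\cup Z$ and has cost $\lesssim\kappa$. Merging ladders 1--4 gives a ladder with
\begin{equation}\label{eq:dom}
H_0\lesssim I+\cE,\qquad\cG=2(\cG_1+\cG_2+\cG_3+\cG_4).
\end{equation}

\medskip
\emph{Step 5: the word.}
Mark the levels $\ge Q$ of a ladder by a superscript $+$ and the levels $<Q$ by a superscript $-$. Ladder 3 has no level below $Q$, so
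$$\tr\cG^-\lesssim\kappa\log^2Q\qquad\mbox{and}\qquad\tr\cG^+\lesssim Q\kappa.$$
The matrix
$$H^\sharp=\cG_1^++\cG_2^++\cG_4^++QH_D$$
is $Q$-integral, and $\tr H^\sharp\lesssim\kappa\log^2Q$ by \eqref{eq:D}.

Given $y$, take $z$ from \eqref{eq:ext}. Ladder 3 uses only indices in $D$, so $\cG_3[y-z]=0$. Ladders 2 and 4 use only indices in $R\cup Z$, so $\cG_j^+[y-z]\le\cG_j^+[y]$ for $j=2,4$. Finally, \eqref{eq:G1} gives $\cG_1^+[y-z]\lesssim\cG_1^+[y]+QH[z]$. Since $\cE^+\preceq4\cG^+$ and $Q(I+H)[z]\lesssim QH_D[y]$, we conclude that
$$(\cE^+\wedge Q)[y]\le\cE^+[y-z]+Q\|z\|^2\lesssim H^\sharp[y].$$
Also $\cE^+\wedge Q\preceq QI$. By \eqref{eq:trunc} and \eqref{eq:word}, there is a word $T^\sharp$ with
$$\cE^+\wedge Q\lesssim H^\sharp\wedge Q\lesssim QE_{T^\sharp}\qquad\mbox{and}\qquad Q|T^\sharp|\lesssim\kappa\log^2Q.$$

Consider the ladder made of the levels $<Q$ of the merged ladder together with $T^\sharp$ at level $Q$. Lemma \ref{lem:cycle} with $\lambda=1$ gives a word $W_1$ with $|W_1|\lesssim\kappa\log^2Q$ such that, for all $x$, the vector $y=W_1x$ satisfies
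$$\cE^-[y]+(\cE^+\wedge Q)[y]\lesssim\|x\|^2.$$
Next apply Lemma \ref{lem:cycle} with $\lambda=Q$ to the levels $\ge Q$ of the merged ladder. This gives a word $W_2$ with $|W_2|\lesssim\kappa$ and
$$\cE^+[W_2y]+Q\|y-W_2y\|^2\lesssim(\cE^+\wedge Q)[y]\lesssim\|x\|^2.$$
As $\cE^-\preceq QI$, we also have $\cE^-[W_2y]\le2\cE^-[y]+2Q\|y-W_2y\|^2\lesssim\|x\|^2$. So $W=W_2W_1$ satisfies $\cE[Wx]\lesssim\|x\|^2$. Together with \eqref{eq:dom} and $\|Wx\|\le\|x\|$, this proves \eqref{eq:goal}.
\end{proof}

\end{document}
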